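# PaTH Attention Beyond TC⁰: A Short Proof via a Single Signed Logit

Claude

*Autonomous unpublished manuscript*

## Abstract

Position encoding affects what a transformer can compute. PaTH, an encoding built from input-dependent Householder matrices, is known to let one attention layer with two heads and logarithmic precision solve an $\mathsf{NC}^1$-complete problem. The known proof tracks a whole permutation, recognizes the identity with the rearrangement inequality, and uses its second head to compute a length-dependent threshold. This paper gives a proof that needs none of these steps. We follow one point through a sequence of swaps, so that the answer $s=\pm1$ is itself an attention logit. A single head then outputs $(e^s-1)/(e^s+n+1)$, whose sign is $s$. We also prove the completeness of the task and the precision bound, so the argument quotes no outside result.

## 1 Introduction

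State tracking is a basic test for sequence models, and standard transformers are not expected to pass it in general. At constant depth and logarithmic precision they compute only functions in $\mathsf{TC}^0$ [9], and rotary position encoding does not change this [3]. Composing permutations of five points, on the other hand, is $\mathsf{NC}^1$-complete [1].

Yang et al. [13] introduced PaTH attention to get past this barrier. Their main theorem (Theorem 2.1 there) says that one PaTH layer with two heads and logarithmic precision suffices for a problem that is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions. The reason is that a Householder reflection can swap two coordinates. Most of their proof, however, is spent on extracting the answer. It compresses a permutation into a scalar, separates the identity from the other permutations by an inequality, and compares an attention weight with $1/(n+1)$.

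We replace this extraction with one formula. The resulting transformer has a single head of dimension five, and all its keys, queries and values have entries in $\{-1,0,1\}$.

## 2 State Tracking with One PaTH Head

### 2.1 Background & Notation

A PaTH head assigns to position $t$ a key $\mathbf k_t$, a query $\mathbf q_t$, a value $v_t$, and a matrix $\mathbf H_t=\mathbf I-\beta_t\mathbf w_t\mathbf w_t^\top$ with $\|\mathbf w_t\|=1$. Its output at position $t$ is

$$
o_t=\frac{\sum_{j\le t}v_j\exp(s_j)}{\sum_{j\le t}\exp(s_j)},
\qquad s_j=\mathbf k_j^\top\mathbf H_{j+1}\cdots\mathbf H_t\,\mathbf q_t. \tag{1}
$$

We keep the conventions of the proof in [13]. Tokens have one-hot embeddings, so $\mathbf k,\mathbf q,v,\mathbf w$ can be chosen freely for each token. The short convolution on $\mathbf w$ is set to the identity. The feedforward layer applies $\operatorname{sign}(\cdot)$ to the attention output at the last position, and $+1$ means acceptance. Logarithmic precision means $O(\log n)$ bits per number. We use only one value coordinate, so we write values as scalars.

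The architecture sets $\beta_t=2\operatorname{sigmoid}(\cdot)\in(0,2)$, while the proof in [13] uses the endpoint $\beta_t=2$. We cover both settings.

### 2.2 Reading the Answer from One Logit

Consider the shell game: a ball starts under the first of five cups, pairs of cups are swapped, and we ask whether the ball ends where it began. Two observations let one head answer this.

First, swaps send the basis vector $\mathbf e_1$ to another basis vector. Its inner product with $(1,-1,-1,-1,-1)$ is $+1$ if that vector is $\mathbf e_1$, and $-1$ otherwise. Thus a logit can equal the answer.

Second, the denominator of (1) is positive, so it has no effect on the sign of the output. If one token has value $+1$, another has value $-1$, and all others have value $0$, then the sign tells us which of the two has the larger logit. We use a start token and an end token for this purpose.

**Theorem 2.1.** *There is a language, $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ many-one reductions, that is decided by a one-layer, one-head PaTH transformer with $O(\log n)$ precision. With $\beta=2$, no weight depends on $n$. One may instead take $\beta=2\operatorname{sigmoid}(b)<2$ with a bias $b=O(\log n)$.*

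The proof is in Appendix A. Adding a head whose values are zero gives the two-head statement of [13].

**Extension: the identity problem.** Yang et al. use a different complete problem, which asks whether the swaps compose to the identity. Changing two vectors makes our head solve that problem as well. If the query may depend on $n$, as theirs does, the end token can also be dropped (Proposition A.1).

### 2.3 Discussion

Table 1 compares the two proofs. The construction in [13] corresponds to the first step of our proof, which ends at equation (2). Our other two steps prove what [13] cites or asserts.

| | Yang et al. [13] | This paper |
|---|---|---|
| Object tracked | a whole permutation | one point |
| Separating yes from no | rearrangement inequality, with an offset of $54.5$ in an extra coordinate | the logit is $\pm1$ |
| Softmax normalizer | a second head computes $1/(n+1)$, which is subtracted | does not affect the sign |
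| Heads | two, of dimension six | one, of dimension five |
| Query | scaled by $n$ | $\mathbf e_1$ |
| Delimiters | start | start and end |
| Completeness of the task | cited | proved |
| Rounding error | not analyzed | bounded |

**Table 1:** Ingredients of the two proofs.

Yang et al. remark that their second head can be removed if rounding saturates the softmax to $0$ or $1$. That variant still needs the rearrangement inequality, the offset, and logits that grow with $n$. Our logits are bounded, and the same head is correct in exact and in rounded arithmetic.

## 3 Related Work

**Householder matrices and state tracking.** Merrill et al. [10] used permutation composition to study the limits of state-space models. Implementing swaps by reflections comes from work on linear RNNs by Grazzi et al. [5] and Peng et al. [11], and Merrill et al. [8] give sharper complexity results for those models. The closest work is [13], which adapts [11] to softmax attention. We take from it the reflections, the sign readout, and the idea of giving only the start token a nonzero key. Fixed-weight softmax constructions whose output has the right sign but a shrinking margin appear in Chiang and Cholak [4].

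**Hardness of permutation problems.** Our completeness step is Barrington's commutator argument [1]. We run it with the textbook commutator identity for 3-cycles, which lets us write the program directly in swaps, and we claim no novelty for it. The shell game is also an established state-tracking task, whose link to $\mathsf{NC}^1$ is noted in [6, 7, 12], among others. Our contribution is the readout (2) and the shorter proof it allows.

## 4 Limitation

The output in (2) has magnitude $\Theta(1/n)$, so a continuous substitute for the sign function must become steeper as $n$ grows. When $\beta<2$ is required, the bias $b$ grows with the maximum input length. The rounding analysis concerns token-by-token evaluation, not the blockwise training kernel. We say nothing about whether training finds these weights.

## 5 Conclusion

One PaTH head can follow a ball through a sequence of swaps and report, by the sign of its output, whether the ball has returned. This places PaTH beyond $\mathsf{TC}^0$ unless $\mathsf{TC}^0=\mathsf{NC}^1$.

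## References

[1] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38(1):150–164, 1989.

[2] L. Bartholdi, M. Figelius, M. Lohrey, A. Weiß. Groups with ALOGTIME-hard word problems and PSPACE-complete compressed word problems. arXiv:1909.13781. Conference version in CCC 2020.

[3] B. Chen, X. Li, Y. Liang, J. Long, Z. Shi, Z. Song. Circuit complexity bounds for RoPE-based transformer architecture. arXiv:2411.07602, 2024.

[4] D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL 2022.

[5] R. Grazzi, J. Siems, J. K. H. Franke, A. Zela, F. Hutter, M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR 2025.

[6] T. Liu, W. S. Lee. Can vision-language models solve the shell game? arXiv:2603.08436, 2026.

[7] W. Merrill et al. Olmo Hybrid: From theory to practice and back. arXiv:2604.03444, 2026.

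[8] W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? ICML 2026. arXiv:2603.03612.

[9] W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL* 11, 2023.

[10] W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML 2024.

[11] B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.

[12] J. Schulz, L. Fülle, R. Fruengel. Learning steganography is easy, learning steganographic reasoning is hard. arXiv:2609.39838, 2026.

[13] S. Yang, Y. Shen, K. Wen, S. Tan, M. Mishra, L. Ren, R. Panda, Y. Kim. PaTH attention: Position encoding via accumulating Householder transformations. NeurIPS 2025. arXiv:2505.16381.

## A Representation Power of a Single PaTH Head

Let $[a\leftrightarrow b]$ denote the swap of two distinct points of $\{1,\dots,5\}$. The *product* of a word $c_1\cdots c_n$ over these ten swaps is $\pi=c_1\circ\dots\circ c_n$, composed from right to left. Define

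$$
\mathrm{SHELL}=\{c_1\cdots c_n:\ \pi(1)=1\}.
$$

### Proof of Theorem 2.1

**Step 1: one head decides SHELL.** Present the word as $\#\,c_1\cdots c_n\,?$, with start token $\#$ and end token $?$. Every token has query $\mathbf e_1\in\mathbb R^5$ and $\beta=2$. The other parameters are:

| token | key | value | $\mathbf w$ |
|---|---|---|---|
| $\#$ | $\mathbf k=(1,-1,-1,-1,-1)^\top$ | $1$ | $\mathbf e_2$ |
| $[a\leftrightarrow b]$ | $\mathbf 0$ | $0$ | $(\mathbf e_a-\mathbf e_b)/\sqrt2$ |
| $?$ | $\mathbf 0$ | $-1$ | $\mathbf e_2$ |

The matrix of a swap token is $\mathbf I-(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top$. It exchanges $\mathbf e_a$ and $\mathbf e_b$ and fixes the other basis vectors. The matrix of $?$ fixes $\mathbf e_1$. Hence, at the last position, the logit of $\#$ is $s=\mathbf k^\top\mathbf e_{\pi(1)}$, which is $1$ if $\pi(1)=1$ and $-1$ otherwise. The other $n+1$ logits are zero, so (1) gives

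$$
\boxed{\;o=\frac{e^{s}-1}{e^{s}+n+1}\;} \tag{2}
$$

and $\operatorname{sign}(o)=s$ is the correct answer.

**Step 2: SHELL is $\mathsf{NC}^1$-complete** (after Barrington [1]). A balanced tree of constant-size multiplication tables computes $\pi$, so SHELL is in $\mathsf{NC}^1$.

For hardness, fix a circuit of NOT gates and binary AND gates on an input $x\in\{0,1\}^m$. For each gate $f$ of depth $D$ and each 3-cycle $\gamma$, we build a word $W(f,\gamma)$ with product $\gamma^{f(x)}$. Its length is independent of $x$ and at most $2\cdot4^D$, and each letter depends on at most one bit of $x$.

We use induction on $D$. After renaming the points, we may assume $\gamma=(1\,2\,3)$, the product of $[1\leftrightarrow2][2\leftrightarrow3]$.

- If $f=x_i$, take $[1\leftrightarrow2][2\leftrightarrow3]$ when $x_i=1$, and $[1\leftrightarrow2][1\leftrightarrow2]$ when $x_i=0$.
- If $f=\neg g$, take $[1\leftrightarrow2][2\leftrightarrow3]\,W(g,\gamma^{-1})$, whose product is $\gamma^{1-g(x)}$.
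- If $f=g\wedge h$, put $\sigma=(1\,2\,4)$ and $\tau=(1\,3\,5)$, and take $W(g,\sigma)\,W(h,\tau)\,W(g,\sigma^{-1})\,W(h,\tau^{-1})$. The product is the identity if $g(x)=0$ or $h(x)=0$. Otherwise it is $(\sigma\tau\sigma^{-1})\tau^{-1}=(2\,3\,5)(1\,5\,3)=\gamma$.

The length bound holds in each case. Given $L\in\mathsf{NC}^1$, let $f$ be the output gate of a circuit of depth $O(\log m)$ for the complement of $L$. Then $W(f,(1\,2\,3))$ has polynomial length, and its product fixes $1$ exactly when $x\in L$. Each letter depends on at most one input bit, so this is an $\mathsf{AC}^0$ reduction.

**Step 3: logarithmic precision suffices.** Round the weights and the result of every scalar operation to the nearest multiple of $\varepsilon=2^{-p}$. Compute the logits by applying the symmetric matrices $\mathbf H_t$ to the keys one at a time, as in PaTH decoding. Zero keys stay zero.

The exact key of $\#$ has constant norm. While its accumulated error is at most $1$, an update performs $O(1)$ operations on bounded numbers and so adds an error of $O(\varepsilon)$. The exact matrices are isometries and do not enlarge earlier errors. Thus the computed logit $\hat s$ satisfies $|\hat s-s|=O((n+1)\varepsilon)\le\frac12$, provided $\varepsilon\le\delta/(n+1)$ for a small absolute constant $\delta$.

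With $\hat s$ in place of $s$, expression (2) keeps its sign and has magnitude at least $1/(3(n+6))$. Evaluating it adds an error of $O(\varepsilon)$, because only one exponential is inexact and only two values are nonzero. For small enough $\delta$, the sign is therefore correct. We may take $p=\log_2(n+1)+O(1)$, and all numbers have magnitude $O(n+1)$, so $O(\log n)$ bits suffice.

Finally, replacing $\beta=2$ by $\beta=2-\varepsilon$ adds only another $O(\varepsilon)$ error per update. This value equals $2\operatorname{sigmoid}(b)$ for $b=\ln(2/\varepsilon-1)=O(\log n)$. ∎

### The identity problem

The next result is not needed for Theorem 2.1. It recovers the exact task and input format of [13]. Let ID be the set of swap words whose product is the identity.

**Proposition A.1.** *ID is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ many-one reductions. One PaTH head of dimension five decides it with $O(\log n)$ precision, either (a) on inputs $\#\,c_1\cdots c_n\,?$ with weights independent of $n$, or (b) on inputs $\#\,c_1\cdots c_n$ with a query that depends on $n$.*

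*Proof.* Step 2 applies unchanged, since the reduction produces only the identity and $(1\,2\,3)$ as products.

(a) Let $\mathbf u=(-1,0,1,-2,3)^\top$. Its entries are distinct integers with sum $1$, its squared norm is $15$, and the matrix of $?$ fixes it. Use the query $\mathbf u$ and the start key $2\mathbf u-29\,(1,1,1,1,1)^\top$. If $\mathbf P$ is the permutation matrix of $\pi$, the logit of $\#$ is

$$
s=2\mathbf u^\top\mathbf P\mathbf u-29=1-\|\mathbf u-\mathbf P\mathbf u\|^2 .
$$

This equals $1$ if $\pi$ is the identity. Otherwise at least two entries change, so $s\le-1$. Equation (2) and Step 3 apply as before.

(b) Remove the end token, give each swap the value $-1$, and multiply the query in (a) by $\lambda=2\ln(n+1)$. The output becomes $(e^{\lambda s}-n)/(e^{\lambda s}+n)$, which is $1$ for $n=0$.

For $n\ge1$, the argument of Step 3 gives a computed logit $\lambda\hat s$ with $|\hat s-s|\le\frac12$. Then $e^{\lambda\hat s}$ lies in $[n+1,(n+1)^3]$ for words in ID, and is at most $\frac12$ for all other words. The output thus has the correct sign and magnitude $\Omega(n^{-3})$. Rounding in the softmax adds an error of $O(n\varepsilon)$, so $\varepsilon\le\delta/(n+1)^4$ suffices for small enough $\delta$. ∎

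**Uniformity.** The statement in [13] specifies no uniformity condition, and Step 2 imposes none. The uniform version follows from Proposition A.1 and a standard fact: deciding whether a product of elements of $A_5$ is the identity is hard for DLOGTIME-uniform $\mathsf{NC}^1$ under uniform $\mathsf{AC}^0$ reductions ([1]; see also [2, Theorem 35]). Every element of $A_5$ is a product of exactly four swaps, with repetitions allowed, so a fixed substitution reduces that problem to ID. The multiplication tree that places ID in $\mathsf{NC}^1$ is also uniform.
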